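# Uniqueness for the Rumor Propagation Graphon Game: Explicit Horizons and a Sharp Threshold at Small Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı proved that the agents in their Stackelberg graphon model of rumor propagation have an equilibrium when the horizon $T$ is short. We lengthen this horizon and give conditions for uniqueness. Let $\bar\beta$, $\bar\phi$ and $\bar A$ bound the meeting intensities, rewards and controls. An equilibrium exists on twice their horizon. It is unique under a closed-form condition that always covers half of their horizon, covers $\bar\beta T\le\log(1/\bar\phi)$ for small $\bar\phi$, and reaches $T\sim2/(\bar\beta\bar A\bar\phi)$ for large $\bar\phi$. The constant $2$ is optimal for $\bar A\ge1$ when two principals and agent-dependent rates are allowed. For agent-independent rates and large $\bar\phi$, their order $\bar\phi^{-1}$ improves to $\bar\phi^{-1/2}$ for existence and to $\bar\phi^{-2/3}(\log\bar\phi)^{1/3}$ for uniqueness. If uninterested agents never return, rewards are small and spreading is below the epidemic threshold, the equilibrium is unique on every horizon. This threshold is sharp for $\bar A\ge1$ on every graphon of constant degree.

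## I. Introduction

A regulator who pays people to spread a piece of news has to predict their response. Liu and Dayanıklı [1] model this response as a graphon game Nash equilibrium (GGNE), described by a forward-backward ordinary differential equation (FBODE) system. Their main result [1, Theorem 2] gives a solution when

$$T\bar\beta\Big[\tfrac12\big((\bar A-1)^2\vee1\big)+\bar\phi\bar A\Big]<1. \tag{1}$$

This horizon never exceeds $2/\bar\beta$, however small the rewards are. The theorem does not give uniqueness, so it does not determine the regulator's cost as a function of her policy.

The closest earlier results are the short-time existence theorem for the model without a principal [2], and the existence theorem of Aurell, Carmona, Dayanıklı and Laurière [3] under a contraction condition. Amini et al. [4] treat existence and uniqueness in discrete time.

In mean field games, uniqueness usually comes from monotonicity [5] or from a sufficiently short horizon; see [6], which also gives examples with several equilibria. Recent horizon-free results use reinforced monotonicity [7] or discounting and regularization [8]. The rumor model has none of these features, since agents interact only through controls in the jump rates. The difficulty of uniqueness in contact games is discussed in [9].

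We make three contributions.

1. **Finite horizons.** We extend existence beyond (1) and prove a closed-form uniqueness criterion (Theorems 1 and 2). For large rewards the criterion is asymptotically sharp in the class that it covers (Theorem 6). For the agent-independent rates of [1, Theorem 2] and fixed $\bar A$, the horizon with exactly one equilibrium exceeds that of (1) by an unbounded factor, both as $\bar\phi\to0$ and as $\bar\phi\to\infty$ (Corollary 1 and Theorem 3).
2. **All horizons.** Suppose that uninterested agents never return. Below the epidemic threshold, small rewards give a unique equilibrium on every horizon (Theorem 4). Above it, an arbitrarily small constant reward can give three equilibria (Theorem 5).
3. **The principals.** Under our uniqueness conditions and for compact policy sets, a Stackelberg equilibrium exists. With two principals it exists in mixed policies (Corollary 2).

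Our existence proof keeps the scheme of [1]–[3], which first solves for the instantaneous aggregates and then applies Schauder's theorem. We replace their contraction step by a weighted monotonicity estimate in the spirit of Rosen [10].

Section II gives the model, and Section III proves existence and uniqueness. Section IV treats the principals. Section V constructs games with several equilibria, and Section VI lists what remains open.

## II. Model

### A. Minor Agents' Model

**States and transitions.** Agents are indexed by $x\in[0,1]$. Their states $E=\{\mathrm S,\mathrm K,\mathrm I,\mathrm R\}$ stand for uninformed, spreading the first news, spreading the second news, and uninterested. The index $j$ always ranges over $\{\mathrm K,\mathrm I\}$.

A policy is $\lambda=(\phi_{\rm K},\psi_{\rm K},\phi_{\rm I},\psi_{\rm I})$. The single-principal model is the case $\phi_{\rm I}=\psi_{\rm I}=0$. An agent with control $\alpha\in A=[0,\bar A]$ who faces aggregates $z=(z_{\rm K},z_{\rm I})$ has the generator $Q(\alpha,z)$ with rates

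$$e\to j:\ \beta_e\alpha z_j+\psi_j\quad(e\notin\{j,\mathrm R\}),\qquad j\to\mathrm R:\ \mu_j,\qquad \mathrm R\to\mathrm S:\ \eta .$$

Put $Q^0=Q(0,0)$ and $\beta_{\rm R}=\phi_{\rm S}=\phi_{\rm R}=0$. The running cost in state $e$ is $\frac12(1-\alpha)^2-\phi_e(t)\alpha$. There is no terminal cost.

**Game setup.** The graphon $w:[0,1]^2\to[0,1]$ is symmetric and Borel. It defines the compact operator $(Wf)(x)=\int w(x,y)f(y)\,dy$ on $L^2$, with norm $\|W\|\le1$. Controls are Borel functions of time and the agent's own state. The initial laws $p_0^x$ are Borel in $x$.

**Definition 1.** A GGNE is a Borel profile $\sigma$, with state laws $p$ and aggregates $Z_j=W(p_j\sigma_j)$, in which every $\sigma^x$ minimizes the expected cost against $Z^x$. We identify GGNEs whose aggregates agree almost everywhere.

### B. Principals' Problem

Let $m_e(t)=\int p^x_e(t)\,dx$ in equilibrium. The first principal minimizes

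$$\mathcal J=\int_0^T\big[c_\lambda(\phi_{\rm K}^2+\psi_{\rm K}^2)-m_{\rm K}+m_{\rm I}\big]\,dt,\qquad c_\lambda>0.$$

If she is alone, a minimizer is a Stackelberg graphon game equilibrium (SGGE). A second principal has the same cost with K and I exchanged.

## III. Main Theoretical Results

**Assumption 1** (standing). The rates are bounded Borel functions of $x$, with $0\le\beta_e\le\bar\beta$, $\mu_j>0$ and $\eta\ge0$. The policy is continuous and nonnegative, with $\phi_j\le\bar\phi$. The constants $\bar\beta,\bar\phi,\bar A$ are positive.

Write $\mu_*=\inf_{x,j}\mu_j$, and let $\Pi$ be the projection onto $A$. Define

$$h(y)=c_0+\max_{\alpha\in A}\big\{y\alpha-\tfrac12(1-\alpha)^2\big\},\qquad c_0=\min_{\alpha\in A}\tfrac12(1-\alpha)^2 .$$

Then $h(0)=0$ and $h'(y)=\Pi(1+y)$. Set $\bar h=h(\bar\phi)\le\bar A\bar\phi$. The FBODE system is

$$\begin{aligned}
&y_e=\phi_e+\beta_e\sum_jZ_j(v_j-v_e),\qquad\theta_e=\Pi(1+y_e),\\
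&-\dot v=Q^0v+h(y),\quad v(T)=0,\qquad \dot p=pQ(\theta,Z),\quad p(0)=p_0,
\end{aligned}\tag{2}$$

$$Z_j=W(p_j\theta_j). \tag{3}$$

This is the system of [1], with value function $u=c_0(T-t)-v$ and with the projection required by $\alpha\in A$ written out. Put $\Delta=v_{\rm K}-v_{\rm I}$.

Multiplying $t$ and $v$ by $\bar\beta$, and dividing all jump rates by $\bar\beta$, preserves the system. **In all proofs of this section we therefore take $\bar\beta=1$.**

### A. Existence

**Lemma 1.** Let $Z$ be Borel, with $Z_j\ge0$ and $Z_{\rm K}+Z_{\rm I}\le\bar A$. Then (2) has a unique solution, Borel in $x$, with the following properties.

(i) A control is optimal if and only if, for a.e. $t$, it equals $\theta$ on the states of positive probability. Hence GGNEs correspond to solutions of (2)–(3).

(ii) $0\le v_e(t)\le V(t):=\bar h(T-t)$. If $\eta\equiv0$ and $\mu_*>0$, one may instead take $V\equiv\bar h/\mu_*$.

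(iii) Uniformly in $x$, and for policies in a bounded set, $(v,p)$ is Lipschitz in $t$ and the map $(Z^x,\lambda)\mapsto(v^x,p^x)$ is Lipschitz from $L^1(0,T)$ to $C([0,T])$.

*Proof.* Solve first for $v$ and then for $p$ by Picard iteration. Grönwall's inequality gives (iii).

Let a control $\sigma$ have state law $p^\sigma$. Differentiating $p^\sigma\cdot v$ shows that its cost is

$$c_0T-p_0\cdot v(0)+\int_0^T\sum_ep_e^\sigma\Big[h(y_e)-c_0-y_e\sigma_e+\tfrac12(1-\sigma_e)^2\Big]dt .$$

The bracket is nonnegative and vanishes only at $\sigma_e=\theta_e$. This proves (i).

The same identity from time $t$ shows that $v_e(t)$ is the largest expected integral of $c_0$ minus the running cost. That integrand is nonnegative for $\alpha=\Pi(1)$, and is always at most $\bar h\mathbf 1_{\{\rm K,I\}}$. If $\eta=0$, the expected time spent in $\{\mathrm K,\mathrm I\}$ is at most $1/\mu_*$. This proves (ii). ∎

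Write $\operatorname{osc}v=\max_ev_e-\min_ev_e$ and $|z|_*=\max\{|z_{\rm K}|,|z_{\rm I}|,|z_{\rm K}+z_{\rm I}|\}$. If $0\le c_e\le c$ and $g_e=c_e\sum_jz_j(v_j-v_e)$, then

$$\max\big\{\max_e|g_e|,\ \operatorname{osc}g\big\}\le c\,|z|_*\operatorname{osc}v. \tag{4}$$

By convexity, it suffices to check this at the vertices $\pm(1,0),\pm(0,1),\pm(1,-1)$ of the unit ball. At each vertex, the numbers $\sum_jz_j(v_j-v_e)$ lie in an interval of length $\operatorname{osc}v$ that contains $0$.

For fixed $t$, equation (3) reads

$$Z_{\rm K}=W\big[p_{\rm K}\Pi(1+\phi_{\rm K}-\beta_{\rm K}\Delta Z_{\rm I})\big],\qquad Z_{\rm I}=W\big[p_{\rm I}\Pi(1+\phi_{\rm I}+\beta_{\rm I}\Delta Z_{\rm K})\big]. \tag{5}$$

Its solutions lie in the compact convex set

$$\mathcal C=\{(Wn_{\rm K},Wn_{\rm I}):n_j\ge0,\ n_{\rm K}+n_{\rm I}\le\bar A\}\subset L^2\times L^2 .$$

Put $\|\xi\|_p^2=\int\sum_jp_j\xi_j^2\,dx$.

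**Lemma 2.** Let $\bar\beta=1$, $|\Delta|\le M$, and $|\Delta^x-\Delta^y|\le\omega<4$ for all $x,y$.

(i) If $0\le b_j\le1$ and

$$\xi_{\rm K}=b_{\rm K}\big(-\Delta W(p_{\rm I}\xi_{\rm I})+f_{\rm K}\big),\qquad \xi_{\rm I}=b_{\rm I}\big(\Delta W(p_{\rm K}\xi_{\rm K})+f_{\rm I}\big),$$

then $\|\xi\|_p\le\|f\|_p/(1-\omega/4)$.

(ii) Equation (5) has a unique solution. It is Lipschitz in $(\Delta,p,\phi)$ for the $L^2$ norms, with a constant depending only on $M,\omega,\bar A$.

*Proof.* (i) If $\xi=bB$ with $b\in[0,1]$, then $\xi^2\le\xi B$. By the symmetry of $w$,

$$\|\xi\|_p^2\le\iint w(x,y)(\Delta^y-\Delta^x)(p_{\rm K}\xi_{\rm K})(x)(p_{\rm I}\xi_{\rm I})(y)\,dx\,dy+\|f\|_p\|\xi\|_p .$$

By Cauchy–Schwarz, the double integral is at most $\frac\omega2\sqrt{m_{\rm K}m_{\rm I}}\,\|\xi\|_p^2\le\frac\omega4\|\xi\|_p^2$.

(ii) Schauder's theorem on $\mathcal C$ gives a solution. Take two sets of data with their solutions, and write $\delta a=a-a'$. Split $\delta\theta_j=\xi_j+g_j$, where $\xi_j$ is the effect of changing only $Z$. Then

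$$\xi_{\rm K}=-b_{\rm K}\Delta\,\delta Z_{\rm I},\qquad \xi_{\rm I}=b_{\rm I}\Delta\,\delta Z_{\rm K},\qquad |g_j|\le|\delta\phi_j|+\bar A|\delta\Delta|,$$

with $b_j\in[0,1]$. Moreover, $\delta Z_j=W(p_j\xi_j)+W(p_jg_j+\theta_j'\delta p_j)$. Part (i) now gives the Lipschitz bound, and with it uniqueness. ∎

**Theorem 1 (FBODE existence).** Suppose that one of the following holds:

(a) $\bar\beta\bar hT<2$;

(b) $\mu_{\rm K},\mu_{\rm I},\eta$ do not depend on the agent, and $\bar\beta\bar A\sqrt{\bar h}\,T<2$;

(c) $\eta\equiv0$ and $\bar\beta\bar h<2\mu_*$.

Then a GGNE exists, and every GGNE has a version that is continuous in time. If $\lambda$ ranges over a compact set of policies, the equilibrium pairs $(\lambda,Z)$ form a compact subset of $C([0,T];\mathbb R^4)\times C([0,T];\mathcal C)$.

Condition (1) implies $\bar\beta\bar hT<1$, so (a) covers at least twice its horizon.

*Proof.* **Step 1.** For every $Z$ as in Lemma 1, the function $\Delta(t)$ satisfies the hypothesis of Lemma 2 with a common $\omega<4$. In cases (a) and (c), this follows from $|\Delta|\le V$.

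In case (b), let $v^0$ solve (2) with $Z=0$. It does not depend on $x$. We have $-\frac d{dt}(v-v^0)=Q^0(v-v^0)+g$, where $g_e=h(y_e)-h(\phi_e)$. By (4), $\operatorname{osc}g\le\bar A^2\bar h(T-t)$. Stochastic matrices do not increase oscillation, so $|\Delta-\Delta^0|\le\bar A^2\bar hT^2/2$. We may therefore take

$$\omega=\bar A^2\bar hT^2. \tag{6}$$

**Step 2.** Given $Z\in C([0,T];\mathcal C)$, solve (2) for a Borel representative. Let $\Gamma(\lambda,Z)(t)$ be the solution of (5) with the resulting data at time $t$. By Lemmas 1 and 2, $\Gamma$ is continuous and

$$\|\Gamma(\lambda,Z)(t)-\Gamma(\lambda,Z)(s)\|_2\le C\big(|t-s|+|\lambda_t-\lambda_s|\big).$$

By Arzelà–Ascoli, its range is relatively compact when $\lambda$ lies in a compact set. Schauder's theorem gives a fixed point for each $\lambda$, and the set of fixed pairs is compact.

Redefine a fixed point for every $x$ by the integral in (3), and solve (2) again. This changes only a null set of agents. It gives a solution for all $(t,x)$, continuous in $t$ uniformly in $x$.

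Conversely, the aggregates of any GGNE solve (5) for a.e. $t$, with data continuous in $t$. By Lemma 2, they agree a.e. with a fixed point. ∎

### B. Uniqueness on Finite Horizons

Take two continuous equilibria for the same policy, and write $\delta a=a-a'$. Let $\Theta$ bound all their controls. The supremum $\theta^*$ of the controls of an equilibrium satisfies $\theta^*\le1+\bar\phi+\theta^*\sup V$. So we may take

$$\Theta=\min\Big\{\bar A,\ \frac{1+\bar\phi}{(1-\sup V)^+}\Big\}. \tag{7}$$

Write $|\delta p|_{\rm TV}=\frac12\sum_e|\delta p_e|$. Equation (3) gives

$$\delta Z_j=W(\theta_j'\delta p_j+p_j\delta\theta_j). \tag{8}$$

**Lemma 3.** Let $\bar\beta=1$. Put $(a_{\rm S},a_{\rm K},a_{\rm I})=(Z_{\rm K}+Z_{\rm I},Z_{\rm I},Z_{\rm K})$ and $(d_{\rm S},d_{\rm K},d_{\rm I})=(|\delta Z|_*,|\delta Z_{\rm I}|,|\delta Z_{\rm K}|)$. For every agent,

$$\operatorname{osc}\delta v(t)\le\Theta\int_t^TV|\delta Z|_*\,ds, \tag{9}$$

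$$|\delta\theta_e|\le Vd_e+a_e\operatorname{osc}\delta v\qquad(e\ne\mathrm R), \tag{10}$$

$$|\delta p(t)|_{\rm TV}\le\int_0^t\sum_{e\ne\rm R}p_e\big(\Theta d_e+a_e|\delta\theta_e|\big)\,ds. \tag{11}$$

*Proof.* We have

$$\delta y_e=\beta_e\sum_jZ_j(\delta v_j-\delta v_e)+\beta_e\sum_j\delta Z_j(v_j'-v_e').$$

With (4), this gives (10).

Next, $h(y_e)-h(y_e')=\hat\theta_e\delta y_e$ with $\hat\theta_e\in[0,\Theta]$. Hence $-\delta\dot v=Q(\hat\theta,Z)\delta v+g$, where $\operatorname{osc}g\le\Theta V|\delta Z|_*$ by (4). Duhamel's formula gives (9).

Finally, $\delta\dot p=\delta p\,Q(\theta',Z')+p\,\delta Q$ and $\delta(\theta_eZ_j)=\theta_e'\delta Z_j+Z_j\delta\theta_e$. Row $e$ of $\delta Q$ therefore has total variation at most $\Theta d_e+a_e|\delta\theta_e|$. Markov evolution does not increase total variation, which gives (11). ∎

**Theorem 2 (Uniqueness criterion).** Put

$$\nu=\bar\beta\bar hT,\qquad\Theta=\min\Big\{\bar A,\frac{1+\bar\phi}{(1-\nu)^+}\Big\},\qquad\kappa=\bar\beta\Theta^2T.$$

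There is exactly one GGNE if

$$\nu<2\qquad\text{and}\qquad\Big(1-\frac\nu2\Big)^{-2\kappa/\nu}<2+\kappa+\frac{2\kappa}\nu . \tag{12}$$

*Proof.* Existence follows from Theorem 1(a). For two equilibria, define

$$P=\int|\delta p|_{\rm TV}\,dx,\qquad D=\sup_x\operatorname{osc}\delta v,\qquad u_e=\Theta^{-1}\sup_x|\delta\theta_e|.$$

Also put $q=m_{\rm K}+m_{\rm I}$, $U=m_{\rm K}u_{\rm K}+m_{\rm I}u_{\rm I}$ and $\Sigma=u_{\rm K}+u_{\rm I}$.

**Step 1.** We bound the controls at a fixed time. By (3) and (8),

$$Z_j\le\Theta m_j,\qquad|\delta Z_j|\le\Theta(P+m_ju_j),\qquad|\delta Z|_*\le\Theta(P+U).$$

Thus (10) gives $u_{\rm K}\le V(P+m_{\rm I}u_{\rm I})+m_{\rm I}D$, and the same bound with K and I exchanged. Since $m_{\rm K}m_{\rm I}\le q^2/4$,

$$\Sigma\le2VP+VU+qD,\qquad U\le qVP+\tfrac{q^2}4(V\Sigma+2D).$$

Put $R=(2VP+qD)/(2-qV)$. Both relations are equalities at $(\Sigma,U)=(2R,qR)$, and $q^2V^2/4<1$. Therefore

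$$\Sigma\le2R,\qquad U\le qR,\qquad u_{\rm S}\le V(P+U)+qD\le2R-VP .$$

**Step 2.** Integrate the integrand of (11) over $x$. Since $m_{\rm S}\le1-q$, the result is at most

$$\Theta^2\big[P+(1-q)(U+qu_{\rm S})+2m_{\rm K}m_{\rm I}\Sigma\big]\le\Theta^2\big[P+q(3-2q)R-q(1-q)VP\big].$$

In the last two terms together, the coefficient of $D$ is $q^2(3-2q)/(2-qV)\le1/(2-V)$. The coefficient of $VP$ is

$$\frac{2q(2-q)+q^2(1-q)V}{2-qV}\le\frac{2+(1-q)V}{2-V+(1-q)V}\le\frac2{2-V}.$$

Set $n=\big((2+V)P+D\big)/(2-V)$. We also have $P+U\le n$. Hence (11) and (9) give

$$P(t)\le\Theta^2\int_0^tn\,ds,\qquad D(t)\le\Theta^2\int_t^TVn\,ds .$$

**Step 3.** Put $N_0=\Theta^2\int_0^TVn\,ds$ and $N(t)=N_0+2\Theta^2\int_0^tn\,ds$. Because $V$ decreases,

$$(2-V(t))\,n(t)\le N_0+\Theta^2\int_0^t\big(2+V(t)-V(s)\big)n(s)\,ds\le N(t).$$

So $\dot N\le2\Theta^2N/(2-V)$. Integration by parts and Grönwall's inequality give $N_0=\frac{\bar h}2\int_0^T(N-N_0)\,dt\le GN_0$, where

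$$G=\frac\nu2\int_0^1\Big(\exp\int_0^s\frac{\kappa\,dr}{1-\nu(1-r)/2}-1\Big)ds=\frac{(1-\nu/2)^{-2\kappa/\nu}-1-\kappa}{1+2\kappa/\nu}. \tag{13}$$

Condition (12) says that $G<1$. Hence $N_0=0$, so $n\equiv0$ and $\delta Z=0$. ∎

**Corollary 1.** There is exactly one GGNE in each of the following cases.

(a) Condition (1) holds and $\bar A\le1+\bar\phi$.

(b) The left side of (1) is at most $1/2$.

(c) $\bar\beta T\le\log(1/\bar\phi)$, and $\bar\phi$ is small enough in terms of $\bar A$.

(d) $\bar\beta\bar A\bar\phi T\le2-\varepsilon$ with $\varepsilon>0$, and $\bar\phi$ is large enough in terms of $\bar A,\varepsilon$.

*Proof.* By (13), $G$ increases in $\kappa$ and in $\nu$. Put $c=\frac12((\bar A-1)^2\vee1)$ and $\Theta_0=\min\{\bar A,1+\bar\phi\}$. Since $\bar\phi\bar A\ge(\Theta_0-1)\Theta_0$, we have $\Theta_0^2\le2(c+\bar\phi\bar A)$.

(a) Here $\Theta=\Theta_0=\bar A$, so $\kappa\le2$. Also $\bar h=\bar\phi\bar A-\frac12((\bar A-1)^+)^2\le c+\bar\phi\bar A-\bar A^2/4$, so $\nu\le1-\kappa/4$. Thus $(\kappa,\nu)$ lies coordinatewise below one of $(1.2,1)$, $(1.72,0.7)$ and $(2,0.57)$. At these points the left side of (12) is below $5.3$, $8.4$ and $10.6$, respectively. The right side is at least $5.6$, $8.6$ and $11$.

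(b) Since $c\ge\bar A^2/8$, we have $\kappa\le4-8\nu$. Since $T\Theta_0^2\le1$, we have $\kappa\le(1-\nu)^{-2}$. Hence $\nu\le\frac12$ and $\kappa\le2$. At $(2,\frac12)$, condition (12) reads $(4/3)^8<12$, which is true.

(c) It suffices to take $T=\log(1/\bar\phi)$. As $\bar\phi\to0$, the left side of (12) is asymptotic to $\bar\phi^{-\Pi(1)^2}$, whereas $2\kappa/\nu\sim2\Pi(1)/\bar\phi$.

(d) Here $\nu\le2-\varepsilon$ and $2\kappa/\nu\le2\bar A^2/\bar h\to0$. So the left side of (12) tends to $1$. ∎

The next result includes the agent-independent rates of [1, Theorem 2].

**Theorem 3 (Large rewards).** Suppose that $\mu_{\rm K},\mu_{\rm I},\eta$ do not depend on the agent. There are $c,\phi_1>0$, depending only on $\bar A$, such that there is exactly one GGNE whenever

$$\bar\phi\ge\phi_1\qquad\text{and}\qquad\bar\beta T\le c\,\bar\phi^{-2/3}(\log\bar\phi)^{1/3}.$$

*Proof.* Put $M=c\bar A(\bar\phi\log\bar\phi)^{1/3}$, so that $V\le M$. For any fixed $c$ and large $\bar\phi$, we have $M\ge1$ and, by (6), $\omega\le2$. Theorem 1(b) gives existence.

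For two equilibria, let $P$ and $D$ now be the $L^2(dx)$ norms of $|\delta p|_{\rm TV}$ and $\operatorname{osc}\delta v$. Put $X=MP+D$. Constants $C$ depend only on $\bar A$.

By (8), $\xi_j=\delta\theta_j$ satisfies the system of Lemma 2(i) with

$$f_{\rm K}=-\Delta W(\theta_{\rm I}'\delta p_{\rm I})-Z_{\rm I}'\delta\Delta,\qquad f_{\rm I}=\Delta W(\theta_{\rm K}'\delta p_{\rm K})+Z_{\rm K}'\delta\Delta .$$

Hence $\|\delta\theta\|_p\le CX$. Then (8) gives $\|\delta Z\|_2\le CX$, and (10) gives $\|\delta\theta_e\|_2\le CMX$. By (9) and (11),

$$X(t)\le X_0+CM^2\int_0^tX\,ds,\qquad X_0:=CM\int_0^TX\,ds .$$

Grönwall's inequality yields $X_0\le X_0\,e^{CM^2T}/M$.

Now $CM^2T\le C\bar A^2c^3\log\bar\phi$. Choose $c$ so that this is at most $\frac14\log\bar\phi$. Then $e^{CM^2T}/M<1$ for large $\bar\phi$, and so $X\equiv0$. ∎

### C. Uniqueness on Every Horizon

Put $\bar\beta_{\rm S}=\sup_x\beta_{\rm S}$ and $\Psi(t)=\int_0^t(\psi_{\rm K}+\psi_{\rm I})\,ds$.

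**Theorem 4 (Horizon-free uniqueness).** Let $\eta\equiv0$. Suppose that, for some $\varepsilon>0$ and $t_0\ge0$, we have $\mu_*\ge\varepsilon$ and

$$\bar\beta_{\rm S}\|W\|e^{-\Psi(t)}\le\mu_*-\varepsilon\qquad\text{for }t_0\le t\le T. \tag{14}$$

There is $\phi_0>0$, depending only on $\bar\beta,\mu_*,\varepsilon,t_0$ and not on $T$, such that there is exactly one GGNE whenever $\bar\phi\le\phi_0$.

Below the epidemic threshold, that is, when $\bar\beta_{\rm S}\|W\|<\mu_*$, condition (14) holds with $t_0=0$ for all $\psi$. Above it, (14) holds with a fixed $t_0$ if $\psi_{\rm K}+\psi_{\rm I}$ is bounded below by a positive constant.

*Proof.* Take $V=\bar h/\mu_*$, and note that $\bar h\le\bar\phi+\bar\phi^2/2$. For small $\bar\phi$, Theorem 1(c) gives existence, and (7) gives $\Theta\le2$ and $\Theta^2(\mu_*-\varepsilon)\le\mu_*-\varepsilon/2$. Constants $C$ depend only on $\mu_*,\varepsilon,t_0$.

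For two equilibria, put

$$r=|\delta p_{\rm K}|+|\delta p_{\rm I}|,\quad H=\|r\|_2,\quad z=|\delta Z_{\rm K}|+|\delta Z_{\rm I}|,\quad u=\sup_{x,e}|\delta\theta_e|,\quad Y(t)=\int_0^t(H+u)\,ds .$$

Let $q=\sum_j(m_j+m_j')$. Since R is absorbing, $\int_0^Tq\,dt\le2/\mu_*$. All aggregates are at most $\Theta q$, and $\|p_{\rm K}+p_{\rm I}\|_2\le\sqrt q$.

**Step 1.** By (8), $\sup_xz\le\Theta H+u$ and $\|z\|_2\le\|W\|(\Theta H+u)$. Then (9) and (10) give $u\le CV(H+u)+CVqY(T)$. Therefore

$$\int_0^Tu\,dt\le CVY(T). \tag{15}$$

**Step 2.** No mass enters S, so

$$p_{\rm S}(t)=p_{\rm S}(0)\,e^{-\Psi(t)}\exp\Big(-\int_0^t\beta_{\rm S}\theta_{\rm S}(Z_{\rm K}+Z_{\rm I})\,ds\Big).$$

Hence $p_{\rm S}\le e^{-\Psi}$ and $|\delta p_{\rm S}|\le Ce^{-\Psi}Y$.

Consider the K and I components of $\delta\dot p=\delta p\,Q(\theta',Z')+p\,\delta Q$. Transfers of $\delta p$ between K and I do not increase $r$. Thus

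$$\dot r\le-\mu_*r+(\dot\Psi+Cq)|\delta p_{\rm S}|+\bar\beta_{\rm S}\Theta p_{\rm S}z+2\Theta(p_{\rm K}+p_{\rm I})z+Cu .$$

Put $f=(\dot\Psi+q)e^{-\Psi}$, so that $\int_0^Tf\,dt\le1+2/\mu_*$. Multiplying by $r$ and integrating over $x$ gives, for a.e. $t$,

$$\dot H\le\big(-\mu_*+\bar\beta_{\rm S}\Theta^2\|W\|e^{-\Psi}+C\sqrt q\big)H+C(u+fY).$$

**Step 3.** By (14) and Young's inequality, the coefficient of $H$ is at most $-\varepsilon/4+Cq+4\cdot\mathbf 1_{[0,t_0]}$. The last two terms have integral at most $C$. Hence

$$H(t)\le C\int_0^te^{-\varepsilon(t-s)/4}(u+fY)(s)\,ds .$$

Integrating in time gives $Y(t)\le C\int_0^Tu\,ds+C\int_0^tfY\,ds$. Grönwall's inequality and (15) now give $Y(T)\le CVY(T)$. For small $\bar\phi$ we have $CV<1$, so $Y(T)=0$. ∎

## IV. Single- and Multi-Principal Equilibria

Let $\mathbf\Lambda\subset C([0,T];\mathbb R_+^2)$ be nonempty and compact. One example is the set of policies with a given bound and a given Lipschitz constant.

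**Corollary 2.** Suppose that the hypotheses of Theorem 2, 3 or 4 hold, with common constants, for all policies that the principals can choose from $\mathbf\Lambda$. Then their costs are well-defined continuous functions of the policies. With one principal, an SGGE exists. With two, the game between the principals has a Nash equilibrium in mixed policies.

*Proof.* The equilibrium map $\lambda\mapsto Z$ is single-valued. Its graph is compact by Theorem 1, so it is continuous. By Lemma 1(iii), the costs are continuous. A single principal therefore attains her minimum. For two principals, apply Glicksberg's theorem [11]: a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium. ∎

## V. Games with Several Equilibria

### A. Above the Epidemic Threshold

Suppose that $\int w(x,y)\,dy=d$ for all $x$, so that $\|W\|=d$. The next theorem shows that, for $\psi=0$, the threshold $\bar\beta_{\rm S}\|W\|<\mu_*$ cannot be raised.

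The multiplicity comes from expectations. If agents expect the rewarded news to break out, they avoid the other news. More of them then stay uninformed, and the rewarded news spreads fast enough to break out before time $T$.

**Theorem 5 (Sharpness of the threshold).** Let $\bar A\ge1$, and let $w$ have constant degree $d$. Take agent-independent rates with $\beta_{\rm K}=\beta_{\rm I}=\eta=0$, $\mu_{\rm K}<\beta_{\rm S}d$ and $\mu_{\rm I}>\bar A\beta_{\rm S}d$. Let a single principal use $\psi=0$ and any constant reward $\phi>0$. For every sufficiently large $T$, some initial law admits at least three continuous GGNEs.

*Proof.* We seek solutions that do not depend on $x$. Put $b=\beta_{\rm S}d$, $a=\Pi(1+\phi)\ge1$ and $c=\mu_{\rm I}-b\bar A>0$. Then $\theta_{\rm K}=a$, $\theta_{\rm I}=1$, $v_{\rm I}=v_{\rm R}=0$ and

$$v_{\rm K}(t)=h(\phi)\big(1-e^{-\mu_{\rm K}(T-t)}\big)/\mu_{\rm K}.$$

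Write $(s,k,i,g)=(p_{\rm S},p_{\rm K},p_{\rm I},v_{\rm S})$, $y=abk(v_{\rm K}-g)-b\,i\,g$ and $\theta=\Pi(1+y)$. The system becomes

$$\dot s=-b\theta s(ak+i),\quad\dot k=(ab\theta s-\mu_{\rm K})k,\quad\frac{di}{dt}=(b\theta s-\mu_{\rm I})i,\quad\dot g=-h(y). \tag{16}$$

Fix $\iota>0$ so small that

$$b(1-2\iota)e^{-b\bar A\iota/c}>\mu_{\rm K}. \tag{17}$$

Solve (16) forward from $(1-2\iota,e^{-\rho T},\iota,\gamma)$, with the remaining mass in R. The constant $\rho>0$ is chosen below. Each $\gamma$ with $g(T)=0$ gives a GGNE. Different values of $\gamma$ give different GGNEs, because $Z$ determines $v$.

Note that $i(t)\le\iota e^{-ct}$. Also, once $g$ is negative it stays negative, since then $y\ge0$. Put $X(t)=\int_0^tk$. Constants $C$ do not depend on $T$, on $\rho$ or on $\gamma\in[0,1]$.

**Step 1.** Let $(\hat s,\hat\imath,\hat g)$, with control $\hat\theta$, solve (16) with $k\equiv0$ and $\gamma\ge0$. Then $\hat g\ge\gamma$. Also $\hat s$ converges exponentially, uniformly in $\gamma$, to a limit $s_\infty(\gamma)$. Hence $\varrho(\gamma)=ab\,s_\infty(\gamma)-\mu_{\rm K}$ is continuous. It is positive by (17).

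Integrating (16) gives

$$\log\frac{1-2\iota}{s_\infty}-\frac b{\mu_{\rm I}}(1-\iota-s_\infty)=b\int_0^\infty(\hat\theta-1)\,\hat\imath\,dt .$$

The left side strictly decreases in $s_\infty\in(0,1]$, because $b<\mu_{\rm I}$. The right side is zero for $\gamma=0$ and negative for $\gamma>0$. Therefore $\varrho(\gamma)>\varrho(0)$ for $\gamma>0$.

**Step 2.** Let $\gamma\in[0,1]$ and $0<\varepsilon\le1$. We claim that, as long as $X(t)\le\varepsilon$,

$$|g(t)-\hat g(t)|\le CX(t),\qquad|\log k(t)+\rho T-\varrho(\gamma)t|\le C(1+\varepsilon t), \tag{18}$$

with $C$ independent of $\varepsilon$.

Since $|\dot g|\le C(k+i)(1+|g|)$, the function $g$ is bounded on this interval. Put $e_1=|s-\hat s|+|g-\hat g|$ and $e_2=|i-\hat\imath|$. Then

$$\dot e_1\le C(k+e_2+\hat\imath e_1),\qquad\dot e_2\le-ce_2+C\hat\imath(k+e_1+e_2).$$

So $L=e_1+(C/c)e_2$ satisfies $\dot L\le C'(k+\hat\imath L)$. As $\hat\imath$ is integrable, $e_1\le CX$ with a larger constant. The second bound in (18) follows by integrating $\dot k/k$, using $|\theta-1|\le C(k+i)$ and $|\hat s-s_\infty|\le Ce^{-ct}$.

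**Step 3.** We claim that there are $\gamma_2\in(0,1)$ and $\rho_1>0$, independent of $T$ and $\rho$, with this property: if $\gamma=\gamma_2$ and $g(T)\ge0$, then $\dot k\ge\rho_1k$ on $[0,T-1]$.

If $g(T)\ge0$, then $g\ge0$ throughout. On $[0,T-1]$ we have $v_{\rm K}\ge v_1:=h(\phi)(1-e^{-\mu_{\rm K}})/\mu_{\rm K}$. Since $\bar A\ge1$, we have $h(y)\ge y$. So, while $g\le v_1/2$,

$$\dot g\le-\tfrac12bv_1k+b\,i\,g .$$

For small $\gamma$, this gives $g\le\gamma e^{b\iota/c}<v_1/2$ on all of $[0,T-1]$. Integrating the same inequality gives $X(T-1)\le C\gamma$. Consequently,

$$\theta\ge1-C\gamma,\qquad s\ge(1-2\iota)e^{-b\bar A\iota/c-C\gamma}.$$

The claim follows from (17).

**Step 4.** By Step 1, we can choose $\gamma_1\in(0,\gamma_2)$ and $\rho$ with $\varrho(\gamma_1)<\rho<\varrho(\gamma_2)$. With $C$ from (18), fix $\varepsilon,\zeta>0$ such that

$$\varrho(\gamma_1)+C\varepsilon<\rho<(1-\zeta)\big(\varrho(\gamma_2)-C\varepsilon\big).$$

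For large $T$, we find the sign of $g(T)$ at four values of $\gamma$.

- For $\gamma=0$, we have $\dot g(0)<0$, so $g(T)<0$.
- For $\gamma=\gamma_1$, (18) makes $k$ exponentially small in $T$ as long as $X\le\varepsilon$. So $X$ never reaches $\varepsilon$, and $g(T)\ge\gamma_1-o(1)>0$.
- For $\gamma=\gamma_2$, (18) and $k\le1$ force $X((1-\zeta)T)>\varepsilon$. So $k\ge\varepsilon/T$ at some time up to $(1-\zeta)T$. If $g(T)\ge0$, Step 3 gives $k(T-1)\ge(\varepsilon/T)e^{\rho_1(\zeta T-1)}>1$, which is impossible. Hence $g(T)<0$.
- For $\gamma>\max\{1,h(\phi)/\mu_{\rm K}\}$, we have $y\le0$ throughout, so $g(T)>0$.

The map $\gamma\mapsto g(T)$ is continuous, so it has at least three zeros. ∎

### B. Large Rewards

The next theorem shows that the constant $2$ in (12) and in Corollary 1(d) cannot be increased.

**Theorem 6 (Sharpness of the constant).** Fix $\bar A\ge1$ and $\nu>2$. For every sufficiently large $\bar\phi$, there is a game with $T=\nu/(\bar\beta\bar h)$, two principals, a Lipschitz policy and agent-dependent rates that has infinitely many GGNEs.

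*Proof.* Take $\bar\beta=1$. Split the agents into two blocks with masses $\ell_1>\ell_2>1/\nu$. Let $w=1$ between the blocks and $w=0$ within them.

- Block 1 starts in K, with $\beta_{\rm K}=\mu_{\rm K}=1$ and $\mu_{\rm I}=\bar\phi^2$.
- Block 2 starts in I, with $\beta_{\rm I}=\mu_{\rm I}=1$ and $\mu_{\rm K}=\bar\phi^2$.

All other meeting intensities vanish, as do $\eta$ and $\psi_j$. Both rewards equal $\phi(t)$, which is $0$ on $[0,T^2]$, is $\bar\phi$ on $[2T^2,T]$, and is linear in between.

Superscripts denote blocks. Only the controls $k=\theta_{\rm K}^1$ and $i=\theta_{\rm I}^2$ depend on the aggregates. Equation (5) becomes

$$k=\Pi(1+\phi-ai),\quad i=\Pi(1+\phi-bk),\qquad a=\ell_2p_{\rm I}^2\Delta^1,\quad b=-\ell_1p_{\rm K}^1\Delta^2 . \tag{19}$$

Let $\bar\phi\to\infty$, so that $T\to0$. Uniformly over all aggregates allowed in Lemma 1:

- $p_{\rm K}^1$ and $p_{\rm I}^2$ tend to $1$;
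- $v_{\rm I}^1$ and $v_{\rm K}^2$ are at most $\bar h/\bar\phi^2$, which tends to $0$;
- $v_{\rm K}^1$ and $v_{\rm I}^2$ equal $\int_t^Th(\phi)\,ds+O(T)$.

Hence, for large $\bar\phi$, we have $1<a<b$ on $[0,2T^2]$. Also $|a|,|b|\le\nu$ at all times.

We claim that $k=\Pi(1+\phi)$ and $i=\Pi(1+\phi-bk)$ solve (19). After time $2T^2$, both sides of each equation equal $\bar A$. Before that time, the claim is clear if $i=0$. If $i>0$, then $1+\phi>bk$, so $k=\bar A$, and

$$1+\phi-ai\ge b\bar A-(a-1)i\ge\bar A .$$

This proves the claim.

Use this continuous selection to define $\Gamma$ on block-constant aggregates, as in Step 2 of Theorem 1. Schauder's theorem gives a GGNE with $(k,i)=(1,0)$ on $[0,T^2]$.

For any $\tau\in(0,T^2]$, replace this pair by $(0,1)$ on $[0,\tau)$. Since $ki=0$ in both cases, $p$ is unchanged, and so is $v$ on $[\tau,T]$. On $[0,\tau)$ we still have $a>1$, so $(0,1)$ solves (19). Each $\tau$ therefore gives a different GGNE. ∎

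## VI. Conclusion and Future Work

We extended the existence theorem of [1] to longer horizons and gave conditions under which the population has exactly one response to a policy. For $\eta=0$ and small rewards, uniqueness holds on all horizons below the epidemic threshold and can fail above it.

Several questions remain open. When $\bar A>1+\bar\phi$, criterion (12) does not always cover the upper half of the horizons allowed by (1). We do not know whether the logarithm in Corollary 1(c) or the exponent $2/3$ in Theorem 3 is optimal. We also leave open a sharp horizon-free result for $\eta>0$, and the existence of pure equilibria between two principals.
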